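# A Superexponential Lower Bound on the Length of Interior Paths under the Normal Cone Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The normal cone condition replaces convexity in the convergence theory of combined homotopy interior point methods. We show that it permits superexponentially long detours. For every $n\ge 11$ we construct a set of diameter one in $R^n$, given by one regular $C^\infty$ inequality, which satisfies the condition and contains two points that cannot be joined within the set by a curve shorter than $5^{n^2/48-3}$. Consequently every interior path to the solution can have length $2^{cn^2}$, even for a strongly convex quadratic objective with a single KKT point. The bound exceeds the known upper bounds $n^{O(n)}$ for self-approaching curves and curves with increasing chords, so in high dimension the condition does not guarantee such a curve between two given points. The sets are very thin, and we prove that they have to be.

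**Key words:** *nonconvex programming, interior point method, homotopy method, normal cone condition, path length, increasing chords*

**Mathematics Subject Classification:** *90C30, 90C51, 52A30*

## 1 Introduction

This paper concerns the geometry of the program

$$\begin{array}{ll}\min & f(x),\\ \text{s.t.} & h(x)=0,\quad g(x)\le 0,\end{array}\tag{1.1}$$

with smooth $f:R^n\to R$, $h:R^n\to R^l$ and $g:R^n\to R^m$. Write $\Omega_1=\{x\mid g(x)\le 0\}$ and $\Omega_1^0=\{x\mid g(x)<0\}$.

Combined homotopy methods reach a Karush-Kuhn-Tucker (KKT) point of (1.1) along a curve in $\Omega_1$. Their basic hypothesis is the normal cone condition: an outer normal ray of the set never meets the set again. It was used for inequality constraints in [6], and for equalities and inequalities together in [9]. Yang, Yu and Xu [14] introduced the homotopy

$$H(x,y,z,\mu)=\begin{pmatrix}(1-\mu)(\nabla f(x)+\nabla g(x)y+\nabla h(x)z)+\mu(x-x^{(0)})\\ \mathrm{Diag}(y)g(x)+\mu e\\ h(x)-\mu z\end{pmatrix},\tag{1.2}$$

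where $e=(1,\dots,1)^T$. It needs the condition only on $\Omega_1$, together with a positive linear independence assumption along the path.

These convergence theorems give no estimate of the distance travelled. For convex programs a polynomial complexity bound is known [15]. An extension to the nonconvex case faces a question that precedes the choice of a homotopy: does a set satisfying the normal cone condition contain a short path between any two of its points?

In the plane the question has been studied in computational geometry. Polygons whose outer normal rays are unobstructed are treated in [2]. It is shown in [1] that if every disc centred in a simple polygon meets it in a connected set, then any two points of the polygon are joined by a curve with increasing chords. Here a curve $\gamma$ is *self-approaching* if $\|\gamma(s_2)-\gamma(s_3)\|\le\|\gamma(s_1)-\gamma(s_3)\|$ for $s_1\le s_2\le s_3$, and it has *increasing chords* if it is self-approaching in both directions.

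Such curves cannot be arbitrarily long. A plane curve with increasing chords has length at most $2\pi/3$ times its diameter [8, 13]. In $R^n$, Dumitrescu and Lángi [4] obtained a factor $n^{O(n)}$. A factor of this order holds for all self-approaching curves [10]; see also [3, 7]. Thin tubes around smooth curves with strictly increasing chords are the natural examples of the normal cone condition, so their detours are at most $2^{O(n\log n)}$.

We prove that general sets satisfying the condition can have detours $2^{cn^2}$, with $c>0$ an absolute constant. We know of no earlier superexponential bound. The result concerns curves that stay in $\Omega_1$, and we impose no bound on the derivatives of $g$. We do not decide whether the detour has a finite bound depending only on $n$ when $n\ge 3$.

The construction lengthens a set by adding small, fast helices, an idea that goes back to Nash [11]. The helices are screw lines in the sense of von Neumann and Schoenberg [12]. One round of them (Lemma 2.4) gives exponential growth. We claim no priority for that step; we recall, for instance, informal announcements by S. Bubeck and coauthors of exponentially long self-approaching curves.

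One round uses up all directions of the space, since a further helix would turn a normal ray towards a distant part of the curve. The new step is to thicken the curve by a tiny four-dimensional ball. Each point of the ball then has to avoid essentially one of the new chord directions. All but six dimensions become available again, and the round can be repeated about $n/6$ times.

Section 2 contains the construction. Section 3 gives the consequences for the homotopy path and an upper bound in terms of the inradius.

Norms are Euclidean, and $\mathcal R(A)$ is the range of a matrix $A$. For a compact convex set $Q$, we put $N_Q(q)=\{\nu\mid \nu^T(q'-q)\le 0\ \ \forall q'\in Q\}$. An object is called smooth on $Q$ if it is $C^\infty$ on a convex open neighbourhood of $Q$. The closed unit ball of $R^4$ is denoted by $B$. Finally, $\ell(x,x')$ is the infimum of the lengths of curves in $\Omega_1$ from $x$ to $x'$, and
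$$L_n=5^{n^2/48-3}.$$

## 2 The Feasible Set and Its Inner Distance

We take $m=1$ and work with the following conditions.

**C1.** *$\Omega_1$ is compact, $\Omega_1^0$ is nonempty, and $\nabla g(x)\ne 0$ whenever $g(x)=0$.*

**C2** (The normal cone condition). *If $g(x)=0$, then $x+y\nabla g(x)\notin\Omega_1$ for all $y>0$.*

The set $\Omega_1$ will be a neighbourhood of a lower dimensional set, which we describe first. Let $Q\subset R^k$ be compact and convex with nonempty interior, where $k=0$ is allowed. Points of $M=[0,1]\times Q$ are written $\xi=(t,q)$.

**Definition 2.1.** *A sheet is a smooth injective map $\Phi:M\to R^n$ with injective differential. Put $A=\partial_q\Phi$ and write*
$$\partial_t\Phi=p+v,\qquad p\in\mathcal R(A),\quad v\perp\mathcal R(A).$$
*The speed of $\Phi$ is the positive function $\sigma=\|v\|$. An ordered pair $(\xi,\xi')$ of distinct points of $M$ is called tight if*
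$$A(\xi)^T\big(\Phi(\xi')-\Phi(\xi)\big)\in N_Q(q).$$

For a tight pair, no admissible change of $q$ brings $\Phi(\xi)$ closer to $\Phi(\xi')$ to first order. The next definition requires that a change of $t$ does so, and that this survives a large change of the velocity in most directions.

**Definition 2.2.** *A sheet is $(d,R)$-admissible if there is a smooth family of $d$-dimensional subspaces $F(\xi)\supset\mathcal R(D\Phi(\xi))$ such that*
$$(t'-t)\,\big(\Phi(\xi')-\Phi(\xi)\big)^T\big(\partial_t\Phi(\xi)+\zeta\big)>0\tag{2.1}$$
*for every tight pair $(\xi,\xi')$ and every $\zeta\perp F(\xi)$ with $\|\zeta\|\le R\sigma(\xi)$.*

**Remark.** The segment $\Phi(t)=(t,0,\dots,0)^T$, with $k=0$, has speed one and is $(1,R)$-admissible for every $R$.

Our main result is the following.

**Theorem 2.3.** *For every $n\ge 11$ there is a $C^\infty$ function $g:R^n\to R$ such that $\Omega_1$ satisfies C1 and C2, has diameter one, and is diffeomorphic to a closed ball. Moreover, there is a smooth function $T$ on a neighbourhood of $\Omega_1$ with*
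$$T(\Omega_1^0)\supset[0,1],\qquad \|\nabla T\|\le 1/L_n\ \text{ on }\Omega_1.\tag{2.2}$$
*In particular, $\ell(x,x')\ge L_n$ for some $x,x'\in\Omega_1^0$.*

The proof uses four lemmas. In the first two we write $R^{2r+1}=Re_0\oplus(R^2)^r$, an orthogonal sum with $\|e_0\|=1$.

**Lemma 2.4.** *For every $r\ge1$ there are a smooth one-parameter group $G(s)$ of orthogonal maps of $R^{2r+1}$ fixing $e_0$, and a vector $u$ with $e_0^Tu=1$ and $\|u\|=5^{r/2}$, with the following properties. Put*
$$c(s)=\int_0^sG(s')u\,ds',\qquad \chi(s)=c(s)/s,\qquad \chi(0)=u.$$
*Then $\tilde c(s)=c(s)-se_0$ is bounded, the set $C=\chi(R)\cup\{e_0\}$ is a compact subset of $\{x\mid e_0^Tx=1\}$, and*
$$\kappa=\min_{\chi\in C}u^T\chi>0.$$

*Proof.* Let $G(s)$ rotate the $j$-th plane through the angle $\lambda_js$, where $\lambda_j>0$. Let $u$ have the component $1$ along $e_0$ and a component of squared length $4\cdot5^{j-1}$ in the $j$-th plane. Then $\|u\|^2=5^r$, and $\tilde c$ is bounded and orthogonal to $e_0$. Hence $\chi(s)\to e_0$ as $|s|\to\infty$, which gives the assertions on $C$.

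We have $u^T\chi(s)=K_r(s)$, where
$$K_0=1,\qquad K_j(s)=K_{j-1}(s)+4\cdot5^{j-1}\,\frac{\sin\lambda_js}{\lambda_js}.$$
Suppose that $\lambda_1,\dots,\lambda_{j-1}$ have been chosen with $\kappa_{j-1}=\inf K_{j-1}>0$. Since $K_{j-1}(0)=5^{j-1}$, there is $\delta>0$ such that $K_{j-1}(s)\ge0.9\cdot5^{j-1}$ for $|s|\le\delta$. The minimum of $\sin s/s$ is $-0.2172\ldots>-0.22$, so $K_j\ge0.02\cdot5^{j-1}$ on this interval for every $\lambda_j$. For large $\lambda_j$ we also have $K_j\ge\kappa_{j-1}/2$ outside it. Thus $\inf K_j>0$, and the lemma follows by induction. □

By the group property,
$$c(s')-c(s)=(s'-s)\,G(s)\chi(s'-s).\tag{2.3}$$
So $C$ represents the chord directions of $c$, seen from any of its points. The next lemma distributes these directions over the boundary of $B$.

**Lemma 2.5.** *Let $r\ge5$, $0<\theta<1$ and $\eta>0$. There are an injective linear map $V:R^4\to R^{2r+1}$ and a smooth family of $7$-dimensional subspaces $S(b)$, $b\in B$, each containing $e_0$, $u$ and $\mathcal R(V)$, such that*

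(i) $\mathrm{dist}(u,\mathcal R(V))>\theta\|u\|$;

(ii) *if $\chi\in C$, $\tau\neq0$ and $\tau V^T\chi\in N_B(b)$, then $\mathrm{dist}(\chi,S(b))\le\eta$.*

*Proof.* Consider
$$Y=\{\chi-\lambda\chi'\mid \chi,\chi'\in C,\ \chi\ne\chi',\ \lambda\in R\}.$$
Since $e_0^T\chi=1$ on $C$, we have $0\notin Y$. Also $C\subset Y$. The set $Y$ is the union of the images of finitely many smooth maps $\psi$, each defined on an open set of dimension at most three. For each of them, the equation $V^T\psi(\alpha)=0$ defines a submanifold of codimension four in the space of pairs $(\alpha,V)$. Its projection to the space of matrices $V$ has measure zero.

Hence almost every $V$ satisfies $V^Ty\ne0$ for all $y\in Y$. Choose such a $V$ close to an injective map whose range is orthogonal to $u$. Then $V$ is injective and (i) holds.

By the choice of $V$, the map
$$C\times\{+,-\}\to\partial B,\qquad(\chi,\pm)\mapsto\pm V^T\chi/\|V^T\chi\|,$$
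is well defined, continuous and injective. It is therefore a homeomorphism onto a compact set. By the Stone-Weierstrass theorem there is a polynomial map $\omega:R^4\to R^{2r+1}$ with
$$\big\|\omega\big(\pm V^T\chi/\|V^T\chi\|\big)-\chi\big\|\le\eta/2\qquad\forall\chi\in C.$$

Let $S_0$ be a $6$-dimensional subspace containing $e_0$, $u$ and $\mathcal R(V)$. The set $S_0-\omega(R^4)$ is a smooth image of $R^{10}$, so it has measure zero in $R^{2r+1}$. After adding to $\omega$ a constant vector of norm at most $\eta/2$, we may assume that $\omega(b)\notin S_0$ for all $b$. Put $S(b)=S_0+R\,\omega(b)$.

In the situation of (ii), $\tau V^T\chi$ is a nonzero normal of $B$ at $b$. Thus $b=\pm V^T\chi/\|V^T\chi\|$, and $\|\omega(b)-\chi\|\le\eta$. □

The central lemma uses $2r$ free dimensions to raise the speed, and gives back all but six of them.

**Lemma 2.6.** *Let $r\ge5$, $d+2r\le n$, $\Lambda=5^{r/2}$, $R>0$, $0<\theta<1$ and $\delta>0$. Suppose that $\Phi$ is a $(d,(R+1)\Lambda)$-admissible sheet on $[0,1]\times Q$ with speed $\sigma$. Then there is a $(d+6,R)$-admissible sheet $\Psi$ on $[0,1]\times(Q\times B)$ such that $\|\Psi(\xi,b)-\Phi(\xi)\|\le\delta$ and the speed of $\Psi$ at $(\xi,b)$ is at least $\theta\Lambda\sigma(\xi)$.*

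*Proof.* Take the objects of Lemmas 2.4 and 2.5, with $\eta=\kappa/(2R\Lambda)$. A vector bundle over a convex set is trivial, so $F^\perp$ has $2r$ smooth orthonormal sections. Define $E(\xi):R^{2r+1}\to R^n$ by sending $e_0$ to $v(\xi)$ and the other basis vectors to these sections multiplied by $\sigma(\xi)$. Then
$$E^TE=\sigma^2I,\qquad\mathcal R(E)\perp\mathcal R(A),\qquad Ee_0=v\in F,\qquad E(e_0^\perp)\subset F^\perp.\tag{2.4}$$
For $\varepsilon>0$ put
$$\Psi_\varepsilon(\xi,b)=\Phi(\xi)+\varepsilon E(\xi)\,\tilde c(t/\varepsilon)+\varepsilon^2E(\xi)G(t/\varepsilon)Vb.\tag{2.5}$$
Clearly $\Psi_\varepsilon\to\Phi$ uniformly as $\varepsilon\to0$. Writing $G=G(t/\varepsilon)$, we have, uniformly in $(\xi,b)$,
$$\partial_t\Psi_\varepsilon=p+EGu+O(\varepsilon),\qquad\partial_q\Psi_\varepsilon=A+O(\varepsilon),\qquad\partial_b\Psi_\varepsilon=\varepsilon^2EGV.\tag{2.6}$$

By (2.4) and Lemma 2.5(i), the matrix
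$$J=\big[\,p+EGu,\ \ A,\ \ EGV\,\big]$$
has full column rank for every $\xi\in M$ and every orthogonal $G$. By compactness, $D\Psi_\varepsilon$ is injective for small $\varepsilon$, and the speed $\sigma_\varepsilon$ of $\Psi_\varepsilon$ converges uniformly to $\sigma\,\mathrm{dist}(u,\mathcal R(V))$. This limit is greater than $\theta\Lambda\sigma$ and at most $\Lambda\sigma$. The assertion on the speed follows.

The subspace $GS(b)$ has dimension seven and contains $e_0$. By (2.4),
$$\hat F=F(\xi)+E(\xi)GS(b)$$
has dimension $d+6$, and it contains $\mathcal R(J)$. Define
$$F_\varepsilon=\mathcal R(D\Psi_\varepsilon)+\big(\hat F\cap\mathcal R(J)^\perp\big).$$
For small $\varepsilon$ this is a smooth family of subspaces of dimension $d+6$. By (2.6), the orthogonal projectors onto $F_\varepsilon$ and $\hat F$ differ by $O(\varepsilon)$.

It remains to prove (2.1) for $\Psi_\varepsilon$ and $F_\varepsilon$ when $\varepsilon$ is small. This also proves that $\Psi_\varepsilon$ is injective, because two distinct points with the same image would form a tight pair violating (2.1).

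Suppose that (2.1) fails along a sequence $\varepsilon\to0$. Then there are distinct points $(\xi,b)$, $(\xi',b')$ and vectors $\zeta\perp F_\varepsilon(\xi,b)$ with $\|\zeta\|\le R\sigma_\varepsilon$, all depending on $\varepsilon$, such that $W=\Psi_\varepsilon(\xi',b')-\Psi_\varepsilon(\xi,b)$ satisfies
$$(\partial_q\Psi_\varepsilon)^TW\in N_Q(q),\qquad(EGV)^TW\in N_B(b),\tag{2.7}$$
$$(t'-t)\,W^T(\partial_t\Psi_\varepsilon+\zeta)\le0.\tag{2.8}$$
Pass to a subsequence along which $\xi,\xi',b,G(t/\varepsilon),\zeta$ converge to $\xi_*,\xi'_*,b_*,G_*,\zeta_*$. In the limit relations below, $A,p,E,F,\sigma$ are evaluated at $\xi_*$. We have
$$\zeta_*\perp F+EG_*S(b_*),\qquad\|\zeta_*\|\le R\Lambda\sigma.\tag{2.9}$$
There are two cases.

(i) $\xi_*\ne\xi_*'$.

Here $W\to w=\Phi(\xi'_*)-\Phi(\xi_*)$, and (2.7) shows that $(\xi_*,\xi_*')$ is tight for $\Phi$. From (2.6) and (2.8),
$$(t'_*-t_*)\,w^T\big(\partial_t\Phi(\xi_*)+EG_*(u-e_0)+\zeta_*\big)\le0.$$
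The vector $EG_*(u-e_0)+\zeta_*$ is orthogonal to $F$ and has norm at most $(R+1)\Lambda\sigma$. This contradicts the admissibility of $\Phi$.

(ii) $\xi_*=\xi_*'$.

Let $\Delta>0$ be the norm of $(t'-t,\ q'-q,\ \varepsilon^2(b'-b))$. Along a further subsequence,
$$\Delta^{-1}\big(t'-t,\ q'-q,\ \varepsilon^2(b'-b)\big)\to(\tau,\alpha,\beta)\ne0,\qquad\chi\big((t'-t)/\varepsilon\big)\to\chi_*\in C.$$
In the expression (2.5) for $\Psi_\varepsilon(\xi',b')$, replace $E(\xi')$ by $E(\xi)$, and replace $G(t'/\varepsilon)$ by $G(t/\varepsilon)$ in the last term. The error is $O(\varepsilon\|\xi'-\xi\|)=o(\Delta)$. Using (2.3) and Taylor's formula for $\Phi$, we obtain
$$W=(t'-t)\Big(p+EG\chi\big((t'-t)/\varepsilon\big)\Big)+A(q'-q)+\varepsilon^2EGV(b'-b)+o(\Delta).$$
Therefore $W/\Delta\to w=w_1+w_2$, where
$$w_1=\tau p+A\alpha\in\mathcal R(A),\qquad w_2=EG_*(\tau\chi_*+V\beta)\perp\mathcal R(A).$$
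Test the two inclusions (2.7) with $q'-q$ and $\varepsilon^2(b'-b)$, and also take the limit in the second inclusion itself. This gives
$$w^TA\alpha\le0,\qquad w^TEG_*V\beta\le0,\qquad V^T(\tau\chi_*+V\beta)\in N_B(b_*).\tag{2.10}$$
Dividing (2.8) by $\Delta^2$, we get
$$\tau\,w^T(p+EG_*u+\zeta_*)\le0.\tag{2.11}$$
We distinguish two subcases.

(a) $\tau=0$ or $\beta\ne0$.

If $\beta\ne0$, then $|t'-t|\le\Delta=O(\varepsilon^2)$, so $\chi_*=u$. Thus $\tau\chi_*=\tau u$ in either event, and
$$w=\tau(p+EG_*u)+A\alpha+EG_*V\beta.$$
This vector is nonzero because $J$ has full column rank. It is orthogonal to $\zeta_*$ by (2.9). By (2.10), the left side of (2.11) equals
$$\|w\|^2-w^TA\alpha-w^TEG_*V\beta\ge\|w\|^2>0,$$
a contradiction.

(b) $\tau\ne0$ and $\beta=0$.

By (2.10) and Lemma 2.5(ii), $\mathrm{dist}(\chi_*,S(b_*))\le\eta$. Since $w_1\in F$, (2.9) yields
$$|\tau\,w^T\zeta_*|\le\tau^2\sigma^2\eta R\Lambda=\kappa\tau^2\sigma^2/2.$$
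The other terms of (2.11) satisfy
$$\tau\,w^Tp=\|w_1\|^2-w^TA\alpha\ge0,\qquad\tau\,w^TEG_*u=\tau^2\sigma^2\chi_*^Tu\ge\kappa\tau^2\sigma^2.$$
Again the left side of (2.11) is positive.

Both cases are impossible, so $\Psi=\Psi_\varepsilon$ has the required properties for small $\varepsilon$. □

The last lemma passes from a sheet to a set with interior.

**Lemma 2.7.** *Let $\Phi$ be a $(d,R)$-admissible sheet for some $d$ and $R\ge0$, with speed everywhere greater than $\sigma_0>0$. Every neighbourhood of $\Phi(M)$ contains a set $\Omega_1=\{g\le0\}$, with $g\in C^\infty(R^n)$, which satisfies C1 and C2, is diffeomorphic to a closed ball, and has $\Phi(M)\subset\Omega_1^0$. There is a smooth function $T$ near $\Omega_1$ with $T(\Phi(t,q))=t$ and $\|\nabla T\|\le1/\sigma_0$ on $\Omega_1$.*

*Proof.* Let the columns of $Z(\xi)$ be a smooth orthonormal basis of $\mathcal R(D\Phi(\xi))^\perp$, and put $\Theta(\xi,\nu)=\Phi(\xi)+Z(\xi)\nu$. On the compact set $M_0=M\times\{0\}\subset R^n$, this map is injective and has invertible differential. Hence it is a diffeomorphism on a neighbourhood of $M_0$.

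Let $T$ be the first component of $\Theta^{-1}$. At $\Phi(\xi)$, its gradient is orthogonal to $\mathcal R(A)$ and $\mathcal R(Z)$ and has inner product one with $\partial_t\Phi$. So it equals $v/\sigma^2$, and $\|\nabla T\|<1/\sigma_0$ near $\Phi(M)$.

Choose convex bodies $D_j$ with $C^\infty$ boundaries which contain $M_0$ in their interiors and converge to $M_0$ in the Hausdorff distance. For large $j$, the set $\Theta(D_j)$ is a smoothly embedded closed ball, so it has a defining function $g$ satisfying C1. It suffices to prove C2 for large $j$.

If C2 fails for infinitely many $j$, there are distinct $a_j,a_j'\in D_j$ such that $w_j=\Theta(a'_j)-\Theta(a_j)$ is an outer normal at $\Theta(a_j)$. By the convexity of $D_j$,
$$w_j^TD\Theta(a_j)(a-a_j)\le0\qquad\forall a\in D_j.\tag{2.12}$$
We may assume that $a_j\to(\xi,0)$ and $a_j'\to(\xi',0)$.

If $\xi=\xi'$, then $w_j=D\Theta(a_j)(a_j'-a_j)+o(\|a_j'-a_j\|)$, and (2.12) fails for $a=a'_j$ and large $j$.

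If $\xi\ne\xi'$, take the limit in (2.12) for fixed $a\in M_0$. The choices $a=(t,q'',0)$, $q''\in Q$, show that $(\xi,\xi')$ is tight. The choice $a=(t',q,0)$ then contradicts (2.1) with $\zeta=0$. □

*Proof of Theorem 2.3.* Put $r_0=\lfloor(n-1)/2\rfloor\ge5$, $r_j=r_0-3j$ and $d_j=1+6j$. Let $N$ be the first index with $r_N<5$. Then $d_j+2r_j\le n$ for all $j$. Define $R_N=1$ and
$$R_j=(R_{j+1}+1)\,5^{r_j/2},\qquad j=N-1,\dots,0.$$
The unit segment is $(d_0,R_0)$-admissible. Applying Lemma 2.6 $N$ times, we obtain a $(d_N,1)$-admissible sheet within distance $N\delta$ of the segment. Its speed is at least $\theta^N5^{(r_0+\dots+r_{N-1})/2}$.

Since $r_{N-1}\in\{5,6,7\}$ and $r_0\ge n/2-1$,
$$\sum_{j=0}^{N-1}r_j=\frac{(r_0+r_{N-1})(r_0-r_{N-1}+3)}{6}\ge\frac{r_0^2+3r_0-28}{6}>\frac{n^2}{24}-5.$$
The speed therefore exceeds $\theta^N\sqrt5\,L_n$. Choose $\theta$ and $\delta$ so that the speed exceeds $3L_n/2$ and the sheet has diameter less than $3/2$.

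Lemma 2.7 gives a set satisfying C1 and C2, of diameter at most $3/2$, on which $\|\nabla T\|\le2/(3L_n)$. Rescaling it to diameter one preserves C1 and C2 and gives (2.2). Integrating $\nabla T$ along curves, we find
$$\ell(x,x')\ge L_n\,|T(x)-T(x')|\qquad\forall x,x'\in\Omega_1,\tag{2.13}$$
which proves the last assertion. □

**Remark.** The same bound holds under the normal cone condition for equalities and inequalities used in [9], required at all feasible points as in [14, (1.3)]. Indeed, the coordinates $t,b_1,\dots,b_N,\nu$ of $\Theta^{-1}$ extend from $\Omega_1$ to smooth functions on $R^n$. The final sheet is the feasible set of
$$g\le0,\qquad0\le t\le1,\qquad\|b_j\|^2\le1\ \ (j=1,\dots,N),\qquad\nu=0.$$
The first constraint is inactive on it, and the gradients of the active constraints are linearly independent. A vector $w$ in the normal cone at $\Phi(\xi)$ satisfies $D\Phi(\xi)^Tw\in N_M(\xi)$. By (2.1), it cannot be a chord to another point of the sheet.

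## 3 Length of the Homotopy Path and an Upper Bound

Let $g$ be as in Theorem 2.3. For $a\in\Omega_1^0$ consider
$$\begin{array}{ll}\min&\tfrac12\|x-a\|^2,\\ \text{s.t.}&g(x)\le0.\end{array}\tag{3.1}$$
By C1, the positive linear independence assumption of [14] holds at every point of $\Omega_1$. Hence [14, Theorem 2.3] applies: for almost every $x^{(0)}\in\Omega_1^0$, the path of (1.2) accumulates at a KKT point of (3.1). The following corollary shows that a random choice of $x^{(0)}$ does not avoid the long detour.

**Corollary 3.1.** *The only KKT point of (3.1) is $a$. For every probability distribution of $x^{(0)}$ on $\Omega_1^0$ and every $0<\delta<1$, there is $a\in\Omega_1^0$ with the following property. With probability at least $1-\delta$, every curve in $\Omega_1$ that starts at $x^{(0)}$ and accumulates at $a$ has length at least $\delta L_n/2$.*

*Proof.* At a KKT point we have $a=x+y\nabla g(x)$ with $y\ge0$ and $yg(x)=0$. By C2, $y=0$ and $x=a$.

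By Fubini's theorem,
$$\int_0^1\mathrm{Prob}\big(|T(x^{(0)})-t|<\delta/2\big)\,dt\le\delta.$$
So the integrand is at most $\delta$ for some $t\in[0,1]$. Choose $a\in\Omega_1^0$ with $T(a)=t$, and apply (2.13). □

For example, with $\delta=2^{-n}$ the length is at least $5^{n^2/48-O(n)}$ for all but an exponentially small fraction of the starting points. This holds for the $x$-component of the path of (1.2), and for that of any other homotopy which keeps $x$ in $\Omega_1$.

We can also compare the normal cone condition with the classes of curves discussed in Section 1.

**Corollary 3.2.** *For all sufficiently large $n$, there is a set in $R^n$ satisfying C1 and C2 that contains two points which are not joined by any self-approaching curve in the set.*

*Proof.* A bounded self-approaching curve in $R^n$ is rectifiable [3]. Its length is at most $n^{cn}$ times its diameter, for an absolute constant $c$ and $n\ge2$ [10] (see also [7]). For large $n$ this factor is smaller than $L_n$. □

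Finally, long detours require a small inradius. The proof is a standard use of Ekeland's variational argument [5].

**Proposition 3.3.** *Let $g:R^n\to R$ be smooth, suppose that C1 and C2 hold, and let $\Omega_1$ contain the ball with centre $a$ and radius $\rho$. Then*
$$\ell(x^{(0)},a)\le\frac{\|x^{(0)}-a\|^2+\rho^2}{2\rho}\qquad\forall x^{(0)}\in\Omega_1.$$

*Proof.* Put $\varphi(x)=\|x-a\|$ if $\|x-a\|\le\rho$, and $\varphi(x)=(\|x-a\|^2+\rho^2)/(2\rho)$ otherwise. Then $\varphi$ is continuously differentiable away from $a$, with $\|\nabla\varphi\|\ge1$.

Fix $0<\theta<1$. We claim that from every $x\in\Omega_1\setminus\{a\}$ there starts a segment in $\Omega_1$ along which $\varphi$ decreases at a rate greater than $\theta$. This is clear at interior points.

At a boundary point, $-\nabla\varphi(x)=(a-x)/\rho$. By C2, the outer normal ray at $x$ has distance at least $\rho$ from $a$. This distance is the norm of the projection of $a-x$ onto the half-space $\{w\mid\nabla g(x)^Tw\le0\}$. In the direction of that projection, $\varphi$ decreases at a rate at least one. Tilting the direction slightly inwards proves the claim.

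The function $\varphi+\theta\,\ell(x^{(0)},\cdot)$ is lower semicontinuous on the compact set $\Omega_1$ and is finite at $x^{(0)}$. By the claim, it can attain its minimum only at $a$. Thus $\theta\,\ell(x^{(0)},a)\le\varphi(x^{(0)})$. Letting $\theta\to1$ gives the result. □

For a set of diameter one, Proposition 3.3 gives $\ell(x,x')\le2/\rho$ for all $x,x'\in\Omega_1$. Every set with the properties in Theorem 2.3 therefore has inradius at most $2/L_n$. A polynomial bound on the length of interior paths under the normal cone condition must involve some further quantity, such as the ratio of diameter to inradius. Any bound in terms of the dimension and the diameter alone, if one exists, grows at least like $5^{n^2/48}$.
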